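\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cl}{clip}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\conv}{conv}

\title[Submodular Monotone-Follower Games with Budgets]{Submodular Monotone-Follower Games with Fuel Constraints in Expectation:\\ Existence and Nonexistence of Nash Equilibria}
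\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The lattice-theoretic existence theorem for submodular monotone-follower games places no restriction on the filtration. We ask how many bounds on the expected total control, or \emph{budgets}, it can withstand. We answer this for costs that are continuous, continuously differentiable in the player's own control, coercive and of polynomial growth, and for filtrations generated by a c\`adl\`ag process. Two kinds of stopping times matter: those immediately followed by nonatomic information, and totally inaccessible ones that reveal nothing but their date. For each $m\ge2$, all such games with at most $m$ budgets have a Nash equilibrium if and only if the filtration has no time of either kind. All such games with one budget have an equilibrium if and only if no such time occurs on an atom of the initial $\sigma$-field. Thus, on a Brownian filtration, one budget can destroy existence. A public lottery at time zero restores it for one budget, but not for two. On filtrations without these times, existence does not require submodularity.
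\end{abstract}
\maketitle

\section{Introduction}

Let $\FF$ be the usual augmentation of the filtration of a finite-dimensional c\`adl\`ag process on $[0,T]$. In the \emph{monotone-follower game} of Dianetti and Ferrari \cite{DF}, player $i=1,\dots,N$ picks an adapted c\`adl\`ag process $A^i$ with nonnegative, nondecreasing components, and pays
\begin{equation}\label{cost}
\J^i(A^i,A^{-i}):=\E\bigg[\int_0^T h^i(L_t,\A_t)\,dt+g^i(L_T,\A_T)+\int_{[0,T]}f^i_t\,dA^i_t\bigg].
\end{equation}
Here $\A=(A^1,\dots,A^N)$, and $L$ and $f$ are given. For submodular costs satisfying coercivity and boundedness conditions, \cite{DF} obtains a Nash equilibrium from Tarski's theorem. The filtration plays no role in that argument.

Suppose now that some scalar components of the controls have a \emph{budget}, that is, a constraint $\E[A^j_T]\le w^j$. Remark 2.6 of \cite{DF} asserts that the existence proof carries over. However, the maximum of two controls that respect a budget need not respect it, so the strategy sets are no longer sublattices. \emph{How many budgets can a submodular monotone-follower game bear?}

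The answer is none, one, or arbitrarily many, according to the filtration. Call a stopping time a \emph{burst} if nonatomic information arrives in each of its right neighborhoods. Call it a \emph{bare surprise} if it is totally inaccessible and reveals only its date. Times of either kind are \emph{defects} (Definition \ref{def:defect}). For submodular games satisfying the regularity, growth and coercivity conditions of Assumption \ref{H1}, we prove the following.
\begin{enumerate}
\item If $\FF$ has no defect, every game has an equilibrium, whatever the number of budgets. This holds even without submodularity.
\item If $\FF$ has defects, but none on an atom of $\F_0$, every game with one budget has an equilibrium, and some game with two budgets has none.
\item If a defect occurs on an atom of $\F_0$, some game with one budget has no equilibrium.
\end{enumerate}
A Brownian filtration falls under (3), so the assertion of \cite[Remark 2.6]{DF} does not hold in general. It moves to case (2) when an independent uniform variable is announced at time zero.

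\subsection{Background literature}
Submodular games go back to Topkis \cite{To}. The method of \cite{DF} has since been developed for mean field games, where it gives equilibria adapted to a common noise (see \cite{D} and \cite{DFFN}). These results need a monotone best reply. Constraints in expectation appear in intertemporal consumption \cite{BR} and in a game of public good contribution \cite{FRS}, where they are treated by Lagrange multipliers. That budget sets fit poorly with lattice methods is familiar in comparative statics (see \cite{Qu}).

Without monotonicity, compactness usually gives equilibria only on an enlarged space, as in \cite{CDL} and \cite[Section 4]{DF}. Equilibria adapted to a discrete common noise are constructed in \cite{CDL} and \cite{FP}. In discrete time, conditionally atomless information is known to replace public randomization: see \cite{Du}, \cite{HS} and the recent \cite{SST}, and see \cite{LM} for a counterexample in its absence. We know of no earlier characterization of the continuous-time filtrations on which budget-constrained games of singular control have equilibria.

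\subsection{Our results} We outline the proofs and indicate the ideas that they borrow.
\smallbreak
\emph{The existence results.} Brouwer's theorem gives multipliers and approximate solutions of the first order conditions. We make these solutions exact, moving forward along a transfinite sequence of stopping times and keeping the expected fuel fixed. Each step selects a random subsequence, in the manner of Fatou's lemma in several dimensions \cite{Ar}, and uses the conditional Lyapunov theorem (see \cite{DE} and \cite{HN}). Between consecutive times the filtration is constant, as for the jumping filtrations of \cite{JS}. Our times may accumulate, however, and no fresh randomness need be available at an accumulation point. There we use earlier randomness, and absorb the resulting error in the slack of the first order conditions. With one budget, the atomless part of $\F_0$ is handled by mixing two ordered equilibria.
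\smallbreak
\emph{The nonexistence results.} A player with a budget who spends more on one event must spend less on its complement. Other players can observe this, so one budget produces a signal that decreases with their actions. Two budgets produce a signal on which costs may depend in an arbitrary Lipschitz way, by a device close to Smale's embedding \cite{Sm}. One budget does the same if the game starts on an atom that persists for a while. At a burst we feed the signal into a discrete Tsirelson equation (see \cite{Ts} and \cite{Y}). At a bare surprise we use it to force ever faster oscillations, an idea that appears for static large games in \cite{KRS}.
\smallbreak
\emph{Applications and examples.} We classify L\'evy filtrations, with and without an initial lottery. We also treat fair coins tossed on a countable set of dates, where existence holds for all games exactly when that set is well-ordered.

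\subsection{Organization of the paper}
Section \ref{sec:game} defines the game and states the main theorem. Sufficiency is proved in Section \ref{sec:ex} and necessity in Section \ref{sec:non}. Section \ref{sec:app} contains the examples. Appendix \ref{app} proves the facts about filtrations that we use.

\subsection{Notations}
Inequalities, lattice operations and negative parts of vectors are componentwise, and so is $\cl(x):=(-1)\vee(x\wedge1)$. We set $\mu:=dt+\delta_T$ on $[0,T]$ and $Q:=([0,T]\cap\mathbb Q)\cup\{T\}$. The filtration is constant after $T$, and stopping times take values in $[0,T]\cup\{\infty\}$. The \emph{restriction} of $\tau$ to $E\in\F_\tau$ equals $\tau$ on $E$ and $\infty$ elsewhere. Relations between events hold up to null sets. Two $\sigma$-fields \emph{agree on} an event if they have the same trace on it. We say that $\HH$ is \emph{diffuse over $\G$ on $B$} if $\G$ and $\HH$ agree on no non-null subevent of $B$. A \emph{sign} is a random variable with values in $\{-1,1\}$. For the general theory of processes we refer to \cite{DM}.

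\section{The Monotone-Follower Game with Budgets}\label{sec:game}

\subsection{Definition of the Game}
Fix a complete probability space $(\Omega,\F,\PP)$ and a filtration $\FF$ as in the introduction. In particular, $\mathbb L^2(\F_T)$ is separable. A \emph{game on $\FF$} consists of integers $N,d,k$, an adapted c\`adl\`ag $\R^k$-valued process $L$, continuous $\R^d$-valued semimartingales $f^i$, Borel functions $h^i,g^i:\R^k\times\R^{Nd}\to[0,\infty)$, and a vector $w\in(0,\infty]^{Nd}$.

A process is \emph{admissible} if it is adapted and c\`adl\`ag, with nonnegative, nondecreasing components. A \emph{profile} is an admissible $\R^{Nd}$-valued process. We set $\A_{0-}=0$ and define the costs by \eqref{cost}. The index $i$ refers to players, and $j\in\{1,\dots,Nd\}$ to scalar components. The number of budgets is the cardinality of $J:=\{j:w^j<\infty\}$.

\begin{definition}
A strategy is \emph{feasible} if it is admissible and its components satisfy $\E[A^j_T]\le w^j$. A profile $\A$ of feasible strategies is a \emph{Nash equilibrium} if, for each $i$, the cost $\J^i(\A)$ is finite and is at most $\J^i(V,A^{-i})$ for every feasible strategy $V$ of player $i$.
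\end{definition}

\begin{assumption}\label{H1}
There are $C,\gamma,c>0$ such that the following hold for all $i$ and $\phi^i\in\{h^i,g^i\}$, with $H(l):=C(1+|l|)^\gamma$.
\begin{enumerate}
\item $\phi^i$ is convex and differentiable in $a^i$. Both $\phi^i$ and its gradient $\nabla_i\phi^i$ in $a^i$ are continuous in $a$.
\item $\phi^i(l,a)+|\nabla_i\phi^i(l,a)|\le C(1+|l|+|a|)^\gamma$, and $\sup_t(|L_t|+|f_t|)$ has moments of all orders.
\item $f\ge c$. For $a\ge0$ we have $\phi^i(l,0,a^{-i})\le H(l)$, and $a^j\partial_j\phi^i(l,a)\ge-H(l)$ for each component $j$ of player $i$.
\end{enumerate}
\end{assumption}

For $d=1$ the last inequality follows from the preceding one, by convexity and $\phi^i\geq0$.

\begin{assumption}\label{H2}
Each $\phi^i\in\{h^i,g^i\}$ is strictly convex and submodular in $a^i$, and has decreasing differences in $(a^i,a^{-i})$.
\end{assumption}

Under both assumptions, Theorem 2.3 of \cite{DF} and its proof apply to the game without budgets. They show that best replies are unique and nondecreasing in the opponents' strategies. They also give a least equilibrium, which lies below every profile that dominates its own best reply.

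\subsection{The Main Theorem}

\begin{definition}\label{def:defect}
Let $\tau$ be a stopping time such that $B:=\{\tau<\infty\}$ is non-null.
\begin{enumerate}
\item $\tau$ is a \emph{burst} if $\tau<T$ on $B$ and, for every $t\le T$, $\F_t$ is diffuse over $\F_\tau$ on $\{\tau<t\}$.
\item $\tau$ is a \emph{bare surprise} if it is totally inaccessible and $\F_\tau$ and $\F_{\tau-}$ agree on $B$.
\end{enumerate}
In either case $\tau$ is a \emph{defect}. It \emph{occurs on} an event $G$ if $\PP(B\cap G)>0$.
\end{definition}

The restriction of a defect to a non-null $\F_\tau$-measurable subset of $B$ is a defect of the same kind.

\begin{theorem}\label{main}
Let $(\mathrm E_m)$ be the statement that every game on $\FF$ which satisfies Assumptions \ref{H1} and \ref{H2} and has at most $m$ budgets admits a Nash equilibrium.
\begin{enumerate}
\item $(\mathrm E_1)$ holds if and only if no defect occurs on an atom of $\F_0$.
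\item For each $m\ge2$, $(\mathrm E_m)$ holds if and only if $\FF$ has no defect. In that case every game satisfying Assumption \ref{H1} alone has a Nash equilibrium.
\end{enumerate}
Whenever $(\mathrm E_m)$ fails, it fails for a game with $d=1$ and $N\le14$.
\end{theorem}

\subsection{Some Remarks}

\begin{remark}
In \cite{DF} the filtration is generated by $(f,L)$. This is no restriction here, since we may append to $L$ the componentwise arctangent of a process generating $\FF$.
\end{remark}

\begin{remark}
In \cite[Remark 2.6]{DF} all players have budgets. In our counterexamples the best replies of the unconstrained players are bounded by a constant, so giving them large budgets changes nothing. We have not tried to minimize the number of players.
\end{remark}

\section{Existence of Nash Equilibria}\label{sec:ex}

Assumption \ref{H1} is in force throughout this section.

\subsection{Multipliers and Approximate Equilibria}
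Let $\lambda\in[0,\infty)^J$, extended by zero outside $J$. The \emph{$\lambda$-game} is the game without budgets in which $f$ is replaced by $f+\lambda$. Its costs are denoted by $\J^i_\lambda$. An equilibrium of the $\lambda$-game is an equilibrium of the original game as soon as
\begin{equation}\label{slack}
\E[A^j_T]\le w^j\ \text{ for all } j\in J,\quad\text{with equality if }\lambda^j>0.
\end{equation}

Put $\nabla h:=(\nabla_1h^1,\dots,\nabla_Nh^N)$, and define $\nabla g$ likewise. For a nonnegative, nondecreasing c\`adl\`ag path $a$ in $\R^{Nd}$, set
\begin{gather*}
Z(a):=\int_0^T\nabla h(L_s,a_s)\,ds+\nabla g(L_T,a_T),\qquad b_t(a):=\int_0^t\nabla h(L_s,a_s)\,ds-f_t-\lambda,\\
D_t(a):=Z(a)-b_t(a),\qquad \Gamma(a):=\Big(Z(a),\ \int_{[0,T]}D_t(a)\,da_t,\ a_T\Big).
\end{gather*}
We give such paths the distance $\varrho(a,a'):=\int|a-a'|\,d\mu$. By Helly's theorem, the paths lying below a given constant form a compact set. Convergence for $\varrho$ implies weak convergence of the measures $da$. Hence, for fixed $\omega$, the maps $a\mapsto D(a)\in C([0,T];\R^{Nd})$ and $a\mapsto\Gamma(a)$ are uniformly continuous on each such set.

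Let $\Theta:=(T+1)\sup_tH(L_t)$ and $K_t:=\sup_{s\le t}\E[\Theta|\F_s]$. Let $\mathcal K$ be the set of profiles with $\A_T\le K_T/c$. On $\mathcal K$, both $\sup_t|D_t|$ and $|\Gamma|$ are dominated by one random variable with moments of all orders. Finally, define
\[
Y_t(\A):=\E[Z(\A)|\F_t]-b_t(\A),\qquad
e_\lambda(\A):=\Big\|\sup_t|Y_t(\A)^-|\Big\|_2+\bigg|\E\int_{[0,T]}D_t(\A)\,d\A_t\bigg|.
\]
The process $Y$ is the optional projection of $D$, so it may replace $D$ in the last expectation.

\begin{lemma}\label{verif}
\begin{enumerate}
\item For every profile $\A$ and admissible $V$, we have $\limsup_{R\to\infty}\J^i_\lambda(V\wedge R,A^{-i})\le\J^i_\lambda(V,A^{-i})$.
\item Let $\A_T$ have moments of all orders. If $Y^j(\A)\ge0$ and $\E\int_{[0,T]}Y^j(\A)\,dA^j=0$ for all components $j$ of player $i$, then $A^i$ is a best reply in the $\lambda$-game. In particular, $e_\lambda(\A)=0$ implies that $\A$ is an equilibrium of the $\lambda$-game.
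\end{enumerate}
\end{lemma}

\begin{proof}
For (1) we may assume that the right-hand side is finite, so that $\E|V_T|<\infty$. By Assumption \ref{H1}(3), truncation raises the pathwise cost by at most $\Theta\sum_j\log^+(V^j_T/R)$. This tends to zero in $\mathbb L^1$.

For (2) it is then enough to consider bounded $V$. Convexity and Fubini's theorem give
\[
\J^i_\lambda(V,A^{-i})-\J^i_\lambda(\A)\ge\sum_j\E\int_{[0,T]}Y^j(\A)\,(dV^j-dA^j)\ge0 .\qedhere
\]
\end{proof}

In the next lemma the budgets may depend on the multiplier.

\begin{lemma}\label{approx}
Let $w:[0,\bar\lambda]^J\to\R^J$ be continuous, with $w^j(\lambda)>\E[K_T]/(c+\bar\lambda)$ whenever $\lambda^j=\bar\lambda$. For every $\delta>0$ there are $\lambda\in[0,\bar\lambda]^J$ and $\A\in\mathcal K$ such that $e_\lambda(\A)\le\delta$ and \eqref{slack} holds for $w(\lambda)$.
\end{lemma}

\begin{proof}
Let $t_k:=kT/n$ for $k=0,\dots,n$. To $(u,\lambda)$ in the cube $\mathcal U:=[0,1]^{Nd(n+1)}\times[0,\bar\lambda]^J$ associate the step path with jumps
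\[
\Delta a^j_{t_k}=u^j_k\Big(\frac{K_{t_k}}{c+\lambda^j}-a^j_{t_k-}\Big).
\]
The map $\Phi:(u,\lambda)\mapsto(D_{t_k}(a))_k$ is a square integrable random continuous function on $\mathcal U$. Given $\eps>0$, choose a finitely-valued, $\F_T$-measurable random continuous function $\Phi'$ with $\|\sup_{\mathcal U}|\Phi-\Phi'|\|_2\le\eps$. Let $R$ be a bound for $|\Phi'|$.

Put $\chi_n:=\Phi'$. For $k=n-1,\dots,0$, let $\chi_k$ be a finitely-valued, $\F_{t_k}$-measurable vector within $\ell^1$-distance $\eps/R$ of the conditional law of $(\chi_{k+1},\dots,\chi_n)$ given $\F_{t_k}$. Set $\G_k:=\sigma(\chi_0,\dots,\chi_k)$. If $\zeta$ is $\G_n$-measurable and $|\zeta|\le R$, then $\E[\zeta|\F_{t_k}]$ is within $\eps$ of a $\G_k$-measurable variable. Therefore, when $\lambda$ is deterministic and each $u_k$ is $\G_k$-measurable, the resulting profile $\A\in\mathcal K$ satisfies
\[
\|Y_{t_k}-\bar Y_k\|_2\le2\eps,\qquad\text{where }\bar Y_k:=\E[Y_{t_k}|\G_k].
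\]
These pairs $(u,\lambda)$ form a finite-dimensional cube. Brouwer's theorem gives one with
\[
u_k=0\vee\big((u_k-\bar Y_k)\wedge1\big),\qquad
\lambda^j=0\vee\big((\lambda^j+\E[A^j_T]-w^j(\lambda))\wedge\bar\lambda\big).
\]
Since $A^j_T\le K_T/(c+\lambda^j)$, the case $\lambda^j=\bar\lambda$ is impossible, and \eqref{slack} follows.

If $\bar Y^j_k>0$, then $\Delta A^j_{t_k}=0$. If $\bar Y^j_k<0$, then $A^j_{t_k}=K_{t_k}/(c+\lambda^j)$, and Assumption \ref{H1}(3) gives $Y^j_{t_k}\ge c+\lambda^j-\E[\Theta|\F_{t_k}]/A^j_{t_k}\ge0$. So in all cases
\[
(Y^j_{t_k})^-\le|Y^j_{t_k}-\bar Y^j_k|,\qquad
|Y^j_{t_k}|\,\Delta A^j_{t_k}\le|Y^j_{t_k}-\bar Y^j_k|\,K_T/c .
\]
The oscillation of $D$ on the intervals of the grid is bounded, uniformly on $\mathcal K$, by variables $o_n$ that tend to zero in $\mathbb L^2$. Hence $|Y_t^-|\le\E[\sum_k|Y_{t_k}^-|+o_n|\F_t]$ for all $t$. Apply Doob's inequality, and choose first $n$ large and then $\eps$ small.
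\end{proof}

\subsection{From Approximate to Exact Equilibria}
Fix $\lambda$ and $\bar w\in\R^{Nd}$. A sequence $(\A^n)\subset\mathcal K$ is \emph{approximating} if $e_\lambda(\A^n)\to0$ and $\E[\A^n_T]\to\bar w$.

\begin{theorem}\label{closure}
Suppose that $\FF$ has no defect and that an approximating sequence exists. Then the $\lambda$-game has an equilibrium $\A$ with $\E[\A_T]=\bar w$.
\end{theorem}

\begin{proof}
Say that an approximating sequence is \emph{settled at} a stopping time $\tau$ if its terms coincide on $\{(\omega,t):t<\tau(\omega)\}$ and $\E[\Gamma(\A^n)|\F_\tau]$ converges a.s. A sequence settled at $\tau=\infty$ is constant, so by Lemma \ref{verif} it suffices to produce one.

\medbreak\noindent
\textit{(Step 1) Let $(\A^n)$ be approximating, and let $\A^n_q$ converge a.s.\ on $\{q<\tau\}$ for each $q\in Q$. Then there is an approximating sequence $(\tilde\A^n)$ whose terms coincide before $\tau$ and such that $\varrho(\tilde\A^n,\A^n)\to0$ a.s.}
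\smallbreak\noindent
Define a profile by $\bar\A_t:=\inf_{q\in Q,\,q>t}\liminf_n\A^n_q$ for $t<T$ and $\bar\A_T:=\liminf_n\A^n_T$. Let $\tilde\A^n$ equal $\bar\A$ before $\tau$, and $\A^n\vee\bar\A_{\tau-}$ on $[\tau,T]$. Before $\tau$ we have $\A^n\to\bar\A$ $\mu$-a.e. On $\{\tau<\infty\}$ we have $\liminf_n\A^n_\tau\ge\bar\A_{\tau-}$. So $\varrho(\tilde\A^n,\A^n)\to0$.

By uniform continuity, the differences of the corresponding $D$ and $\Gamma$ tend to zero a.s., and they are dominated. Doob's inequality shows that $(\tilde\A^n)$ is approximating. Moreover, $\E[\Gamma(\tilde\A^n)-\Gamma(\A^n)|\F_\tau]\to0$ a.s. Note that if the $\A^n$ coincide for large $n$ before some $\sigma\le\tau$, their common part is unchanged.

\medbreak
In Steps 2 and 3, $(\A^n)$ is an approximating sequence whose terms coincide before $\tau$. Passing to a subsequence, we assume $\sum_ne_\lambda(\A^n)<\infty$. Put $W^n:=\E[\Gamma(\A^n)|\F_\tau]$. Up to time $\tau$ included, $b:=b(\A^n)$ does not depend on $n$. For $\xi=(\xi^0,\xi^1,\xi^2)\in\mathbb L^2(\F_\tau)$, split in the same way as $\Gamma$, put $Y^\xi_t:=\E[\xi^0|\F_t]-b_t$. Define
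\[
\mathcal S:=\big\{\xi:\ Y^\xi\ge0\text{ before }\tau,\ \E[\xi^1]=0,\ \E[\xi^2]=\bar w\big\}.
\]
This set is convex and closed. It contains every weak cluster point of $(W^n)$, because $Y^{W^n}=Y(\A^n)$ before $\tau$.

\medbreak\noindent
\textit{(Step 2) If $\nu_k\ge k$ are $\F_\tau$-measurable indices and $W^{\nu_k}\to\xi\in\mathcal S$ a.s., then $(\A^{\nu_k})$ is settled at $\tau$.}
\smallbreak\noindent
The process $\A^{\nu_k}$ is adapted, and $\E[\Gamma(\A^{\nu_k})|\F_\tau]=W^{\nu_k}$ tends to $\xi$ in $\mathbb L^2$ by domination. It remains to control $Y(\A^{\nu_k})^-$. Before $\tau$ its norm is at most $\E[|W^{\nu_k}-\xi|\,|\F_t]$. On $[\tau,T]$ we have $Y(\A^{\nu_k})=Y(\A^n)$ on $\{\nu_k=n\}$, so its norm is at most $\sum_{n\ge k}\sup_t|Y_t(\A^n)^-|$. The suprema in $t$ of both bounds tend to zero in $\mathbb L^2$.

\medbreak\noindent
\textit{(Step 3) Indices as in Step 2 exist in each of the following cases.
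\begin{enumerate}
\item[(a)] On the event where $(W^n)$ diverges, $\F_\tau$ is diffuse over a $\sigma$-field $\G\subset\F_\tau$ that contains $F\cap\{t<\tau\}$ for all $t$ and $F\in\F_t$.
\item[(b)] There are stopping times $\sigma_k\uparrow\tau$ such that, on $\{\tau<\infty\}$, we have $\sigma_k<\tau$ and $\F_\tau$ is diffuse over each $\F_{\sigma_k}$.
\end{enumerate}}
\smallbreak\noindent
Let $\mathcal C(\omega)$ be the compact set of cluster points of $(W^n(\omega))$. Its convex hull is described by the inequalities $\theta\cdot x\le\limsup_n\theta\cdot W^n$, with $\theta$ rational. By Mazur's lemma, weak cluster points of $(W^n)$ lie in $\conv\mathcal C$ a.s. Thus $\{\xi\in\mathcal S:\xi\in\conv\mathcal C\text{ a.s.}\}$ is nonempty, convex and weakly compact. Let $\xi$ be an extreme point of this set. We claim that $\xi\in\mathcal C$ a.s. We can then take $\nu_k:=\min\{n\ge k:|W^n-\xi|\le1/k\}$.

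Suppose that the claim fails. By measurable selection there is an $\F_\tau$-measurable $v$ with $|v|\le1$ and $\xi\pm v\in\conv\mathcal C$, such that $\{v\ne0\}$ is non-null. On this event $(W^n)$ diverges, and in particular $\tau<\infty$.

In case (a), Lemma \ref{lyap}(3) gives an $\F_\tau$-measurable sign $\eta$ with $\E[\eta v|\G]=0$. Then $\E[\eta v]=0$, and $\E[\eta v|\F_t]=0$ on $\{t<\tau\}$. So $\xi\pm\eta v\in\mathcal S$, which contradicts extremality.

In case (b), work on $\{\tau<\infty\}$. Since $Y_\tau(\A^n)^-\to0$ a.s., every $x\in\conv\mathcal C$ satisfies $x^0\ge b_\tau$. Hence $Y^{\xi,j}_\tau\ge|v^{0,j}|$ for each $j$. Continuity of $b$ and martingale convergence give
\[
Y^{\xi,j}_{\tau-}=\E\Big[Y^{\xi,j}_\tau\,\Big|\,\textstyle\bigvee_k\F_{\sigma_k}\Big]>0\quad\text{on }\{v^{0,j}\ne0\}.
\]
So there are $k$ and $\delta\in(0,1]$ for which the event
\[
E:=\{v\ne0\}\cap\bigcap_j\Big\{v^{0,j}=0\ \text{ or }\inf_{\sigma_k\le t<\tau}Y^{\xi,j}_t\ge\delta\Big\}\in\F_\tau
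\]
is non-null. Choose an $\F_\tau$-measurable sign $\eta$ such that $v':=\delta\eta v\one_E$ satisfies $\E[v'|\F_{\sigma_k}]=0$. On $\{t\le\sigma_k\}$ we have $\E[v'|\F_t]=0$. On the event $\{\sigma_k<t<\tau\}\in\F_t$ we have $|(v')^{0,j}|\le Y^{\xi,j}_t$, and this bound survives conditioning on $\F_t$. Therefore $\xi\pm v'\in\mathcal S$, again a contradiction.

\medbreak\noindent
\textit{(Step 4) A sequence settled at $\sigma$ yields one settled at the time $\tau:=\sigma^+$ of Lemma \ref{next}, with the same values before $\sigma$.}
\smallbreak\noindent
Assume again that $\sum_ne_\lambda(\A^n)<\infty$. By Lemma \ref{lyap}(2), $\{\tau<\infty\}$ splits into countably many events $E_l$ on which $\F_\tau$ and $\F_\sigma$ agree, and an event $B$ on which $\F_\tau$ is diffuse over $\F_\sigma$. On $E_l$, the variable $\E[\Gamma(\A^n)|\F_\tau]$ equals an $\F_\sigma$-measurable variable. By Lemma \ref{next}(1), so does $\A^n_q$ on $\{q<\tau\}$.

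For each $n$, these countably many $\F_\sigma$-measurable variables form a random point of the compact metrizable space $[-\infty,\infty]^{\mathbb N}$. Selecting a cluster point measurably, we get $\F_\sigma$-measurable indices $\nu_k\ge k$ along which they all converge. The sequence $(\A^{\nu_k})$ is approximating, by Step 2 at time $\sigma$.

Step 1 now gives an approximating sequence whose terms coincide before $\tau$ and for which $(W^n)$ converges outside $B$. By Lemma \ref{rich}(1), Step 3(a) applies with $\G=\F_{\tau-}$.

\medbreak\noindent
\textit{(Step 5) Conclusion.}
\smallbreak\noindent
For countable ordinals put $T_0:=0$ and $T_{\alpha+1}:=T_\alpha^+$, and put $T_\beta:=\sup_{\alpha<\beta}T_\alpha$ at limit ordinals. There is no burst, so Lemma \ref{next}(3) shows that $\E[e^{-T_\alpha}]$ decreases strictly as long as it is positive. Hence $T_\alpha=\infty$ a.s.\ for some countable $\alpha$. We construct by induction a sequence settled at each $T_\alpha$, whose common part extends all the earlier ones.

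For $\alpha=0$, pass to a subsequence such that $(W^n)$ converges on each atom of $\F_0$, and use Step 3(a) with $\G$ trivial. Successors are covered by Step 4. For a limit ordinal $\beta$, take $\alpha_k$ strictly increasing to $\beta$. From the sequence settled at $T_{\alpha_k}$ pick a term $\A^k$ with $e_\lambda(\A^k)+|\E[\A^k_T]-\bar w|\le1/k$. On $\{q<T_\beta\}$ the sequence $(\A^k_q)_k$ is eventually constant, so Step 1 applies at $T_\beta$. By Lemma \ref{rich}(2), Step 3(b) then applies with $\sigma_k=T_{\alpha_k}$.
\end{proof}

\subsection{Proof of Sufficiency in Theorem \ref{main}}
Choose $\bar\lambda>0$ with $2\E[K_T]/(c+\bar\lambda)<\min_jw^j$.

\medbreak\noindent
\emph{No defect.} Lemma \ref{approx} gives pairs $(\lambda_n,\A^n)$ satisfying \eqref{slack}, with $e_{\lambda_n}(\A^n)\to0$. Along a subsequence, $\lambda_n\to\lambda$ and $\E[\A^n_T]\to\bar w$. Then $e_\lambda(\A^n)\to0$. The equilibrium given by Theorem \ref{closure} satisfies \eqref{slack}. Assumption \ref{H2} was not used.

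\medbreak\noindent
\emph{One budget.} Let $J=\{j\}$ and let Assumption \ref{H2} hold. Let $G$ be the union of the atoms of $\F_0$, and suppose that no defect occurs on $G$. Denote by $\underline\A(\lambda)$ the least equilibrium of the $\lambda$-game.

Let $\lambda\le\lambda'$, and let $V,V'$ be the corresponding best replies of a player to the same opponents. Submodularity gives $\J_{\lambda'}(V\wedge V')+\J_\lambda(V\vee V')\le\J_{\lambda'}(V')+\J_\lambda(V)$, so $V'\le V$ by uniqueness. Hence $\underline\A(\lambda)$ is nonincreasing in $\lambda$, and so is
\[
\varphi(\lambda):=\E\big[\one_{G^c}\underline A^j_T(\lambda)\big].
\]
Comparison with the zero strategy shows that $\varphi(\lambda)\le\E[\Theta]/(c+\lambda)$. Set $\varphi(0-):=\varphi(0)$.

If $\lambda_n\to\lambda$ monotonically, then $\underline\A(\lambda_n)$ converges a.s.\ for $\varrho$, and the limit is an equilibrium of the $\lambda$-game. Indeed, Fatou's lemma applies to the equilibrium costs, and by Lemma \ref{verif}(1) only bounded deviations need be considered. Their costs converge by domination, because decreasing differences give $\phi^i(l,a^i,a^{-i})\le H(l)+\phi^i(l,a^i,0)$ for $a\ge0$.

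Equilibria of the $\lambda$-game can be pasted along events of $\F_0$, and $\F_0$ has no atom in $G^c$. Therefore
\begin{equation}\label{fill}
\begin{gathered}
\text{every number in }[\varphi(\lambda+),\varphi(\lambda-)]\text{ equals }\E[\one_{G^c}A^j_T]\\
\text{for some equilibrium $\A$ of the $\lambda$-game.}
\end{gathered}
\end{equation}
If $\PP(G)=0$, we conclude by taking $\lambda:=\inf\{x\geq 0:\varphi(x)\le w^j\}$.

Otherwise put $\varphi_n(\lambda):=n\int_\lambda^{\lambda+1/n}\varphi(x)\,dx$. Apply Lemma \ref{approx} under $\PP(\cdot|G)$, with $\delta=1/n$ and the budget $(w^j-\varphi_n(\lambda))/\PP(G)$. Along a subsequence, $\lambda_n\to\lambda$, the vectors $\E[\A^n_T|G]$ converge, and $\varphi_n(\lambda_n)$ tends to a point of $[\varphi(\lambda+),\varphi(\lambda-)]$. Use Theorem \ref{closure} on $G$ and \eqref{fill} on $G^c$. The pasted profile is an equilibrium of the $\lambda$-game and satisfies \eqref{slack}. \qed

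\section{Games without Nash Equilibria}\label{sec:non}

\subsection{Tracking Players}
In this section $d=1$. The process $L$ lists the time $t$ and the finitely many adapted c\`adl\`ag processes that appear in a construction. A \emph{reading} is a bounded Borel function of $(l,a)$ that is continuous in $a$. It is \emph{monotone} if it is nondecreasing in $a$. For a reading $r$ we write $r_t:=r(L_t,\A_t)$.

A \emph{tracking player} has, up to an additive constant, the cost
\begin{equation}\label{track}
\frac12\,\E\int_{[0,T]}\beta_t\,(A_t-y_t)^2\,\mu(dt).
\end{equation}
Her \emph{target} $y$ is a monotone reading of the other players' controls. Her \emph{weight} $\beta_t>0$ is a bounded Borel function of $L_t$, with $\beta_T$ bounded away from zero. Wherever they are not specified, the weight is $1$ and the target is $0$.

Such a player satisfies Assumptions \ref{H1} and \ref{H2}. To see this, take $f^i\equiv1$, and add to the quadratic terminal cost the term $-a^i$ and a large constant. Lemma \ref{verif}(2) applies against arbitrary opponents, since targets are bounded, and
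\[
Y_t=\lambda+\E\Big[\int_{[t,T]}\beta\,(A-y)\,d\mu\,\Big|\,\F_t\Big].
\]
Without a budget, the best reply is the projection of the target process on the closed convex cone of admissible processes in $\mathbb L^2(\beta\,d\mu\,d\PP)$. It is positively homogeneous in the target, and bounded by $\sup y^+$. By the usual comparison with minimum and maximum, it is nondecreasing in the target.

We shall use the following \emph{pooling rule}. Let $I$ and $I'$ be consecutive intervals of equal mass for $\beta\,d\mu$, carrying constant targets $2y\geq0$ and $0$, in this order. Then the constant $y$ minimizes the pathwise cost on $I\cup I'$ among nondecreasing functions. Indeed, Jensen's inequality reduces this to $(2y-p)^2+(p')^2\ge2y^2$ for $p\le p'$.

Finally, for $F\in\F_T$ let $p_t:=\PP(F|\F_t)$. This martingale is absorbed at zero. A player is \emph{conditioned on $F$} if her weight is $p_t+\one_{\{p_t=0\}}$. The part of \eqref{track} coming from $\{p_t>0\}$ then equals $\frac12\E[\one_F\int(A-y)^2d\mu]$.

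\subsection{Budgets as a Source of Feedback}
In the next two lemmas, $\Psi$ is a monotone reading with $|\Psi|\le1$ that does not involve the controls of the players being introduced.

\begin{lemma}\label{minus}
Let $E\in\F_T$ satisfy $\PP(E|\F_0)<1$ a.s. There are two tracking players, the first with a budget, and a monotone reading $r$ of the second one's control, with the following property. Whenever both play best replies, $r_t=-\E[\one_E\Psi_T]$ for all $t>0$.
\end{lemma}

\begin{proof}
Put $\kappa:=1+T\PP(E)$. The first player is conditioned on $E^c$. Her target is $3$, except at time $T$ on $E$, where it is $3+3(T+1)+\kappa\Psi_T$. Her budget is $w:=3+3(T+1)\PP(E)-\kappa>0$.

Given the other strategies, let $x:=1+\E[\one_E\Psi_T]\in[0,2]$ and $\lambda:=(T+1)x$. Define
\[
A_t:=\begin{cases}3-x&\text{if }p_t>0,\\ 3&\text{if }p_t=0,\ t<T,\\ 3+3(T+1)+\kappa\Psi_T-\lambda&\text{if }p_t=0,\ t=T.\end{cases}
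\]
This process is admissible, and $\E[A_T]=w$. With the multiplier $\lambda$ we find
\[
Y_t=-x(T-t)p_t+(\lambda-x)p_t=t\,x\,p_t\ge0,
\]
which vanishes whenever $A$ increases. So $A$ is her best feasible reply, and it is unique by strict convexity.

The second player has target $\one_{\{p_t>0,\,t<T\}}(2+\cl(a-2))$, where $a$ is the first player's control. By homogeneity her best reply is $(3-x)U$, where $U$ is the projection of $\one_{\{p_t>0,\,t<T\}}$. The process $U$ does not depend on the strategies. Testing its optimality against $U\vee\eps$ gives
\[
\E\int\big(U_t-\one_{\{p_t>0,\,t<T\}}\big)(1-U_t/\eps)^+\,\mu(dt)\ge0 .
\]
Letting $\eps\downarrow0$, we get $U>0$ a.e.\ on $\{p>0\}$. Since $p$ is positive near $t=0$, it follows that $U_t>0$ for all $t>0$. Include $U$ in $L$. With $a'$ the second player's control, take $r:=\cl(a'/U_t-2)$ if $U_t>0$, and $r:=0$ otherwise.
\end{proof}

\begin{lemma}\label{plus}
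Let $E_0$ be an atom of $\F_{t_0}$, with $0<t_0<T$. There is a tracking player without a budget whose best reply equals $2+\E[\Psi_T|E_0]$ on $E_0\times[0,T]$.
\end{lemma}

\begin{proof}
Condition the player on $E_0$, and give her the target $3$ on $\{p_t=0\}$. On $\{p_t>0\}$ her target is $M:=3(T+1)/t_0$ on $[0,t_0)$, zero on $[t_0,T)$, and $(T+1)(\Psi_T-1)\le0$ at $T$.

Let $A$ equal $x:=2+\E[\Psi_T|E_0]$ on $\{p>0\}$ and $3$ elsewhere. Clearly $Y_t\ge0$ for $t\ge t_0$, and $Y_t=0$ on $\{p_t=0\}$. For $t\le t_0$ we have $\E[\one_{E_0}(1-\Psi_T)|\F_t]=(3-x)p_t$, because $E_0$ is an atom. This gives $Y_t=t(M-x)p_t\ge0$. Thus $Y$ vanishes whenever $A$ increases, and Lemma \ref{verif}(2) applies.
\end{proof}

Call an event \emph{shielded} if it is contained in an atom of $\F_{t_0}$ for some $t_0\in(0,T)$.

\begin{lemma}\label{feedback}
Let $E\subset B$ be non-null events of $\F_T$, with $\PP(E|\F_0)<1$ a.s. Let $\psi=\psi^1-\psi^2$ be a difference of monotone readings of some given players. For every small $\eps>0$ there are six further tracking players, and readings $u,s$ of their controls with $|s|\le1$, such that:
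\begin{enumerate}
\item two of the six have a budget, and only one does if $B$ is shielded;
\item $\vartheta(s)+Mu$ is nondecreasing in the controls for every $M$-Lipschitz function $\vartheta$;
\item whenever the six play best replies, $u_t=0$ and $s_t=\eps\E[\one_E\psi_T]$ on $B$ for all $t>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\eps$ with $\eps|\psi^1|,\eps|\psi^2|\le1/2$. Two of the players have controls $a,a'$ and terminal targets $1+\cl(v'+u)$ and $1+v$, where $v:=\cl(a-1)$ and $v':=\cl(a'-1)$. Their target processes are admissible, so they are matched exactly. Thus $v_T=\cl(v_T+u_T)$, and $v_T=\sgn u_T$ wherever $u_T\ne0$.

For general $B$, apply Lemma \ref{minus} to $v/2+\eps\psi^1$ and to $v/2+\eps\psi^2$. This gives readings $r^1,r^2$, and we put
\[
u:=r^1+r^2,\qquad s:=\cl(r^2-r^1).
\]
If $B$ lies in an atom $E_0$ of $\F_{t_0}$, apply instead Lemma \ref{minus} to $v$, which gives a reading $r^0$. Apply Lemma \ref{plus} to $\eps\PP(E_0)\one_E\psi^n$ for $n=1,2$. This gives monotone readings $r^n$ equal to $\eps\E[\one_E\psi^n_T]$ on $E_0$. Put
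\[
u:=r^0+r^1+r^2,\qquad s:=\cl(r^1-r^2).
\]

In both cases, an increase of the controls raises $u$ by at least the absolute change in $s$. This proves (2). Under best replies, $u_t$ equals a constant $\bar u$ on $B\times(0,T]$, and $|\bar u+\E[\one_Ev_T]|\le\PP(E)$. If $\bar u>0$, then $v_T=1$ on $E$, which forces $\bar u\le0$. The case $\bar u<0$ is symmetric. So $\bar u=0$, and (3) follows.
\end{proof}

\subsection{Bursts}
Let $\sigma$ be a burst and $B:=\{\sigma<\infty\}$. After a restriction, $T-\sigma$ is bounded away from zero on $B$. For $\theta\in(0,1)$ let $S(\theta):=\sigma+\theta(T-\sigma)$ on $B$, and $S(\theta):=\infty$ elsewhere. The events $\{\sigma<q<S(\theta)\}$, $q\in Q$, cover $B$. Hence $\F_{S(\theta)}$ is diffuse over $\F_\sigma$ on $B$.

Start from $\theta_1:=1/2$ and write $S_k:=S(\theta_k)$. By Lemma \ref{lyap}(3) there is an $\F_{S_k}$-measurable sign $\eta_k$ with $\E[\eta_k\one_B|\F_\sigma]=0$. By right-continuity of $\FF$, we can then choose $0<\theta_{k+1}\le\theta_k/2$ such that
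\begin{equation}\label{fresh}
\big\|\E[\eta_k\one_B|\F_{S_{k+1}}]\big\|_1\le2^{-k}.
\end{equation}
The event $E:=B\cap\{\eta_1=1\}$ is non-null, and $\PP(E|\F_0)\le1/2$.

\begin{lemma}\label{chain}
For $k\ge1$ let $\Phi_k(\eta,x;l,a)\in[-1,1]^n$ be Borel, where $\eta=\pm1$, $x\in[-1,1]^n$, and $a$ lists the controls of some given players. Let $\Phi_k$ be continuous and nondecreasing in $(x,a)$. There are $2n$ further tracking players, without budgets, with the following property.

Suppose that they play best replies, and that on $B\times(0,T]$ the map $\Phi_k(\cdot,\cdot\,;L_t,\A_t)$ is a deterministic map $\Phi_k(\cdot,\cdot)$ independent of $t$. Then there are $\F_{S_k}$-measurable $x_k\in[-1,1]^n$ with
\[
x_k=\Phi_k(\eta_k,x_{k+1})\quad\text{on }B,\qquad k\ge1 .
\]
On $B$, the components of $x_1$ are terminal values of fixed monotone readings of these players.
\end{lemma}

\begin{proof}
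On $B$ let $I_1:=[S_1,T]$, and $I_k:=[S_k,S_{k-1})$ for $k\ge2$. Include in $L$ the c\`adl\`ag processes $t\wedge\sigma$ and $\sum_k2^{-k}\eta_k\one_{I_k}(t)$. The players form an odd and an even team, each of size $n$. On $I_k$, the team with the parity of $k$ is \emph{active} and the other is \emph{passive}. Passive players have target $0$ and weight $\mu(I_{k+1})/\mu(I_k)\le1$. With $a'\in\R^n$ the controls of the passive team, put
\[
y_k:=4^{-k}\Big(2+\Phi_k\big(\eta_k,\cl(4^{k+1}a'-2);l,a\big)\Big).
\]
The active team has the vector of targets $2y_k$ if $k\ge2$, and $y_1$ if $k=1$.

A passive player does not move on $I_k$. Otherwise she would lower her cost by replacing her control there with its left limit at $S_k$. So $y_k$ is constant on $I_k$ and $\F_{S_k}$-measurable. Write it as $4^{-k}(2+x_k)$.

Let each team play $y_k$ on $I_k\cup I_{k-1}$ for the indices $k$ of its parity, with $I_0:=\emptyset$, and zero elsewhere. This is admissible, since $4^{-k}\le y_k\le3\cdot4^{-k}$. By the pooling rule it is pathwise optimal, so it is the best reply. Thus $a'=y_{k+1}$ on $I_k$, which gives the recursion. Finally, $x_1=\cl(4a''-2)$, where $a''$ lists the terminal controls of the odd team.
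\end{proof}

\begin{theorem}\label{burst0}
Suppose that the restriction of time $0$ to an atom $B$ of $\F_0$ is a burst. Then some game with four tracking players and one budget has no Nash equilibrium.
\end{theorem}

\begin{proof}
Combine Lemma \ref{minus}, for $\Psi_T=x_1$, with Lemma \ref{chain}, for $n=1$ and $\Phi_k=\cl(2x+\eta+kr)$. In an equilibrium we would have
\[
r=-\E[\one_Ex_1],\qquad x_k=\cl(2x_{k+1}+\eta_k+kr)\quad\text{on }B .
\]
If $r>0$, then $x_k=1$ for $k\ge4/r$, and hence for all $k$. This gives $r<0$. The case $r<0$ is symmetric. So $r=0$.

Now $|x_{k+1}|=1$ implies $x_k=x_{k+1}$. Also, $\eta_k=\sgn x_{k+1}$ implies $|x_k|=1$, where $\sgn0:=1$. The events $U_k:=B\cap\{|x_k|<1\}$ therefore increase with $k$, and by \eqref{fresh}
\[
\PP(U_k)\le\tfrac12\E\big[\one_{U_{k+1}}(1-\eta_k\sgn x_{k+1})\big]\le\tfrac12\PP(U_{k+1})+2^{-k-1}.
\]
Letting $k\to\infty$ shows that they are all null. Thus $x_1=x_k\in\{-1,1\}$ on $B$ for all $k$. By right-continuity, $x_1\one_B$ is $\F_0$-measurable, so $x_1$ is constant on the atom $B$. Then $r=\pm\PP(E)\ne0$, a contradiction.
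\end{proof}

\begin{theorem}\label{burst}
For any burst $\sigma$, some game with fourteen tracking players and two budgets has no Nash equilibrium. If $\{\sigma<\infty\}$ is shielded, one budget suffices.
\end{theorem}

\begin{proof}
\textit{(Step 1) There is $\alpha\in\{0,1\}^{\mathbb N}$ such that the only solution of
\begin{equation}\label{tsir}
z_k=\eta_k^{\alpha_k}z_{k+1},\qquad z_k\ \F_{S_k}\text{-measurable},\qquad |z_k|\le\one_B,\qquad k\ge1,
\end{equation}
is zero.}
\smallbreak\noindent
Otherwise pick a nonzero solution $z^\alpha$ for each $\alpha$. There is an $n$ such that uncountably many $\alpha$ satisfy $\|z_1^\alpha\|_2^2\ge2^{-n}$ and share their first $n$ digits. Let $\alpha\ne\alpha'$ be two of them, and let $k>n$ be the first index at which they differ. Then $z_1^\alpha z_1^{\alpha'}=\eta_kz_{k+1}^\alpha z_{k+1}^{\alpha'}$, whose expectation is at most $2^{-n-1}$ by \eqref{fresh}. So $\|z_1^\alpha-z_1^{\alpha'}\|_2^2\ge2^{-n}$. This contradicts the separability of $\mathbb L^2(\F_T)$.

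\medbreak\noindent
\textit{(Step 2) The game.}
\smallbreak\noindent
Let $\pi_k$ exchange the two coordinates of $\R^2$ if $\eta_k^{\alpha_k}=-1$, and be the identity otherwise. Let $\vartheta_k$ be an $M_k$-Lipschitz function that equals $2$ on $[2^{-k},2^{1-k}]$ and vanishes outside $(2^{-k-1/2},2^{3/2-k})$. We use Lemma \ref{chain} with $n=4$, for two recursions in $[-1,1]^2$ indexed by $e\in\{0,1\}$:
\[
x^e_k=\pi_k\cl\Big(x^e_{k+1}+\one_{\{k\equiv e\bmod2\}}\,\vartheta_k(s)\,(1,-1)+M_ku\,(1,1)\Big).
\]
Let $z^e_k$ be half the difference of the two coordinates of $x^e_k$. The readings $u,s$ are those of Lemma \ref{feedback} for $\psi_T:=1-|z_1^0|-|z^1_1|$. This is a Lipschitz function of monotone readings, hence a difference of two of them. The recursions are monotone by Lemma \ref{feedback}(2).

In an equilibrium, $u=0$ and $s=\eps\E[\one_E\psi_T]$ on $B$. If $s\le0$, then $z^0\one_B$ and $z^1\one_B$ solve \eqref{tsir}. So $\psi_T=1$ on $B$, which gives $s>0$.

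If $s>0$, then $\vartheta_k(s)=2$ for some $k$, and $\vartheta_{k'}(s)=0$ for all other $k'$ of the same parity $e$. So $|z^e_1|=|z^e_k|=1$ on $B$. Then $\psi_T\le0$ on $B$, which gives $s\le0$. Both cases are impossible.
\end{proof}

\subsection{Bare Surprises}

\begin{theorem}\label{surprise}
For any bare surprise $\tau$, some game with $d=1$, nine players and two budgets satisfies Assumptions \ref{H1} and \ref{H2} and has no Nash equilibrium. If $\{\tau<\infty\}$ is shielded, one budget suffices.
\end{theorem}

\begin{proof}
Let $B:=\{\tau<\infty\}$. On $B$ we have $0<\tau<T$. Moreover $\F_\tau$ is diffuse over $\F_0$ on $B$, since $\F_0$-measurable times are predictable. By Lemma \ref{lyap}(3) and a restriction, we may assume that $\PP(B|\F_0)\le1/2$ and that $T-\tau$ is bounded away from zero on $B$.

Let $\Lambda$ be the compensator of $\one_{\{\tau\le t\}}$. It is continuous, it is constant after $\tau$, and $\E[\Lambda_T^n]\le n!$ by the energy inequalities. Include $\Lambda_t$, $t\wedge\tau$ and $\one_{\{\tau\le t\}}$ in $L$.

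\medbreak\noindent
\textit{(Step 1) The game.}
\smallbreak\noindent
There are three players besides those of Lemma \ref{feedback}. Put $z:=\cl(a^1-2)$ and $z':=\cl(a^2-2)$. Apply that lemma with $E=B$ and
\[
\psi:=(T^2+T+1)\big(0\vee(a^3\wedge3)\big)-(t\wedge\tau)\,z+1-z^2 ,
\]
choosing $\eps$ so small that $\eps\big(\sqrt3(T^2+T+1)+T\big)<1$. Define
\[
\kappa:=\one_{\{s>0\}}\,s^3\sin(\pi\Lambda_t/s^2)+(3+7\Lambda_t)\,u .
\]
The first term is $(3+7\Lambda_t)$-Lipschitz in $s\in[-1,1]$, so $\kappa$ is nondecreasing in the controls.

Players 1 and 2 are tracking players. Player 1 has target $2y$ on $[\tau,T)$, where $y:=2+\cl(z'+\kappa)$. At time $T$ on $B$ she has target $0$ and weight $T-\tau$. Player 2 has target $2+z$ on $[\tau,T]$.

Player 3 is conditioned on $B$. Her target is $3$ on $\{p_t=0\}$, it is $z$ at time $T$ on $B$, and it is $0$ otherwise. In addition to \eqref{track}, she pays $2\E[\one_B(A^3_T-A^3_{\tau-})]$. For square integrable controls, which are the only ones with finite cost, this term equals
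\[
2\,\E\Big[(\one_B-\Lambda_T)A^3_T+\int_{[0,T]}\Lambda_t\,dA^3_t\Big].
\]
So her cost has the form \eqref{cost}, with $f^3=1+2\Lambda$. It satisfies both assumptions once a large multiple of $(1+|\Lambda_T|)^2$ is added to $g^3$.

Suppose that there is an equilibrium. On $B$ we have $u=0$ and $s=\eps\E[\one_B\psi_T]$. In particular, $\kappa$ is constant on $[\tau,T]$ and $\F_\tau$-measurable.

\medbreak\noindent
\textit{(Step 2) If $s\le0$, then $z_T\one_B$ is $\F_\tau$-measurable. If $s>0$, then $z_T=\sgn\sin(\pi\Lambda_\tau/s^2)$ on $B$.}
\smallbreak\noindent
Player 2 matches her target, so $y_t=2+\cl(z_t+\kappa)$ on $[\tau,T]$. If $y$ were replaced by an $\F_\tau$-measurable level $\bar y\in[1,3]$, player 1 would reply with $\bar y\one_{[\tau,T]}$, by the pooling rule. Her reply is monotone in the target. So $A^1=0$ before $\tau$, and every $\F_\tau$-measurable lower or upper bound in $[1,3]$ for $y$ on $[\tau,T]$ is also one for $A^1$. Start from $1\le A^1\le3$ and iterate. This gives $z_T=\sgn\kappa$ on $B\cap\{\kappa\ne0\}$.

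For $s>0$ we have $\PP(B\cap\{\kappa=0\})=\E\int_0^T\one_{\{\Lambda_t\in s^2\mathbb Z\}}\,d\Lambda_t=0$, which proves the second claim.

For $s\le0$ we have $\kappa=0$, so $y=A^1$ on $[\tau,T]$. Optimality of $A^1$ among its positive multiples gives
\[
\E\Big[\one_B\int_\tau^T\big((A^1_T)^2-(A^1_t)^2\big)\,dt\Big]=0 .
\]
Hence $A^1_T=A^1_\tau$ on $B$.

\medbreak\noindent
\textit{(Step 3) With $\rho:=\E[\one_BA^3_T]$, we have $A^3\le3$ and}
\begin{gather}
\E\big[z_T\one_{B\cap F\cap\{t<\tau\}}\big]\le(T+1)\rho\qquad(t\le T,\ F\in\F_t),\label{det1}\\
\rho^2\le\E\big[\one_Bz_TA^3_{\tau-}\big].\label{det2}
\end{gather}
Truncating $A^3$ at $3$ does not raise the cost. Neither does then setting it equal to $3$ on $\{p=0\}$, or replacing it with $A^3_{\tau-}$ on $[\tau,T]$. By strict convexity, these operations leave $A^3$ unchanged. The perturbation $A^3+\delta\one_{F\cap\{t<\tau\}}\one_{[t,T]}$, with $\delta\downarrow0$, now gives \eqref{det1}. The perturbation $(1-\delta)A^3$ gives $\E[\one_B(A^3_T)^2]\le\E[\one_Bz_TA^3_{\tau-}]$, hence \eqref{det2}.

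\medbreak\noindent
\textit{(Step 4) The case $s\le0$ is impossible.}
\smallbreak\noindent
Integrating \eqref{det1} in $t$, with $F=\Omega$, yields $\E[\one_B\tau z_T]\le T(T+1)\rho$. Therefore
\[
0\ge\E[\one_B\psi_T]\ge\rho+\E[\one_B(1-z_T^2)] .
\]
It follows that $\rho=0$, that $|z_T|=1$ on $B$, and then that $\E[\one_B\tau z_T]=0$.

For $F=\Omega$, the left-hand side of \eqref{det1} is thus nonpositive and right-continuous in $t$, with integral zero. So it vanishes for every $t$. Applying \eqref{det1} to $F$ and $F^c$, we see that it vanishes for every $F$ as well. The events $F\cap\{t<\tau\}$ form a $\pi$-system that contains $\Omega$ and generates $\F_{\tau-}$. Hence $\E[z_T\one_B|\F_{\tau-}]=0$. By Step 2 and the definition of a bare surprise, $z_T\one_B$ is $\F_{\tau-}$-measurable. So $z_T=0$ on $B$, a contradiction.

\medbreak\noindent
\textit{(Step 5) The case $s>0$ is impossible.}
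\smallbreak\noindent
The integral of $x\mapsto\sgn\sin(\pi x/s^2)$ over any interval is at most $s^2$ in absolute value. Let $V$ be a bounded admissible process. Its superlevel sets in time are intervals, so by Step 2
\[
\big|\E[\one_Bz_TV_{\tau-}]\big|=\Big|\E\int_0^T\sgn\sin(\pi\Lambda_t/s^2)\,V_{t-}\,d\Lambda_t\Big|\le s^2\,\|V_T\|_\infty .
\]
Taking $V=A^3$ and using \eqref{det2} gives $\rho\le\sqrt3\,s$. Taking $V_t=t$ gives $|\E[\one_B\tau z_T]|\le Ts^2\le Ts$. Since $z_T^2=1$ on $B$, we obtain
\[
s=\eps\E[\one_B\psi_T]\le\eps\big(\sqrt3(T^2+T+1)+T\big)s<s .\qedhere
\]
\end{proof}

\subsection{Proof of Necessity in Theorem \ref{main}}
If $\FF$ has a defect, then $(\mathrm E_2)$ fails by Theorem \ref{burst} or Theorem \ref{surprise}.

Suppose now that a defect $\tau$ occurs on an atom $\Omega_0$ of $\F_0$. If the restriction of time $0$ to $\Omega_0$ is a burst, then $(\mathrm E_1)$ fails by Theorem \ref{burst0}.

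Otherwise $\tau>0$ on $\Omega_0$. The time $0^+$ of Lemma \ref{next} is also positive on $\Omega_0$, by part (3) of that lemma. By part (1), for small $t_0>0$ the event $E_0:=\Omega_0\cap\{0^+>t_0\}$ is an atom of $\F_{t_0}$. For small $t_0$ the event $E_0\cap\{t_0<\tau<\infty\}\in\F_\tau$ is non-null, and it is shielded. Restrict $\tau$ to it and apply Theorem \ref{burst} or Theorem \ref{surprise}. Again $(\mathrm E_1)$ fails. \qed

\section{Applications and Examples}\label{sec:app}

\subsection{L\'evy Noise and a Public Lottery}
Let $X$ be a finite-dimensional L\'evy process with Gaussian covariance $\Sigma$ and L\'evy measure $\nu$. Let $\FF^X$ be its augmented filtration. Let $\FF^{X,U}$ be the enlargement of $\FF^X$ by an independent uniform variable $U$ known at time zero.

\begin{theorem}
If $\Sigma=0$ and $\nu$ is finite and atomless, then $(\mathrm E_m)$ holds for all $m$, on both $\FF^X$ and $\FF^{X,U}$. In every other case, $(\mathrm E_1)$ fails on $\FF^X$, while on $\FF^{X,U}$ the statement $(\mathrm E_1)$ holds and $(\mathrm E_2)$ fails.
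\end{theorem}

\begin{proof}
The initial $\sigma$-field is trivial for $\FF^X$ and atomless for $\FF^{X,U}$. By Theorem \ref{main}, it is enough to decide whether defects exist.

If $\Sigma\ne0$ or $\nu$ is infinite, then $X_t$ has an atomless law for each $t>0$ \cite[Theorem 27.4]{Sa}. It is independent of $\F_0$, so it a.s.\ differs from any $\F_0$-measurable variable. Thus $0$ is a burst.

Let $\Sigma=0$ and $\nu$ be finite. Denote the jump times by $\tau_1<\tau_2<\cdots$, and put $\tau_0:=0$. If $\nu$ has an atom $x$, the restriction of $\tau_1$ to $\{\Delta X_{\tau_1}=x\}$ is a bare surprise.

Suppose finally that $\nu$ is atomless. No information arrives between jumps, so there is no burst. On $\{\tau_n<\tau<\tau_{n+1}\}$, a stopping time $\tau$ coincides with an $\F_{\tau_n}$-measurable time larger than $\tau_n$, which is predictable. So a bare surprise would equal some $\tau_n$, $n\ge1$, on a non-null event. There $\Delta X_{\tau_n}$ would coincide with an $\F_{\tau_n-}$-measurable variable. This is impossible, since the jump size is independent of $\F_{\tau_n-}$ and has an atomless law.
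\end{proof}

\subsection{Information at Fixed Dates}
Let $\mathcal D=\{t_1,t_2,\dots\}\subset(0,T]$ be countable. Let $\FF$ be the augmented filtration that reveals an independent fair sign $\eta_n$ at each date $t_n$. It is generated by the process $\sum_n3^{-n}\eta_n\one_{\{t_n\le t\}}$.

\begin{theorem}
If $\mathcal D$ is well-ordered, then $(\mathrm E_m)$ holds for all $m$. Otherwise $(\mathrm E_1)$ fails.
\end{theorem}

\begin{proof}
By independence, $\F_t$ is generated by the signs with $t_n\le t$. In particular, $\F_0$ is trivial. If a sequence in $\mathcal D$ decreases strictly to $t$, then $t$ is a burst.

If $\mathcal D$ is well-ordered, the closure of $\mathcal D\cup\{0,T\}$ is countable and well-ordered, and $\FF$ is constant between consecutive points of it. So there is no burst. A stopping time falls either on one of these dates or strictly between two consecutive ones. In the second case it coincides with a predictable time, as in the previous proof. So there is no bare surprise.
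\end{proof}

For example, coins tossed at the dates $T/2-T2^{-n-1}$ allow any number of budgets, whereas coins tossed at the dates $T/2+T2^{-n-1}$ do not allow even one.

\appendix
\section{Conditional Atoms and Stopping Times}\label{app}

The first lemma is classical (see \cite{DE} and \cite{HN}). We include a short proof.

\begin{lemma}\label{lyap}
Let $\G\subset\HH$ be $\sigma$-fields.
\begin{enumerate}
\item If $\G$ and $\HH$ agree on an event $E$, they agree on its \emph{hull} $\{\PP(E|\HH)>0\}$, which belongs to $\HH$ and contains $E$.
\item Every $B\in\HH$ splits into countably many events of $\HH$ on which $\G$ and $\HH$ agree, and one on which $\HH$ is diffuse over $\G$.
\item Let $\HH$ be diffuse over $\G$ on $B\in\HH$, and let $v$ be a bounded random vector in $\R^n$. Then $\E[\eta v\one_B|\G]=0$ for some $\HH$-measurable sign $\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
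For (1), let $F\in\HH$ and $G\in\G$ satisfy $\one_F\one_E=\one_G\one_E$, and condition on $\HH$. Part (2) follows from (1) by exhaustion.

For (3), let $\eta$ be an extreme point of the weakly compact convex set of $\HH$-measurable variables with $|\eta|\le1$ and $\E[\eta v\one_B|\G]=0$. Clearly $|\eta|=1$ off $B$. Suppose that $E:=B\cap\{|\eta|\le1-\delta\}$ is non-null for some $\delta>0$.

Any non-null $F\subset E$ in $\HH$ has a subset $F'\in\HH$ that is not the trace on $F$ of an event of $\G$. Then $\PP(F'|\G)$ and $\PP(F\setminus F'|\G)$ are both positive on a non-null event. By repeated splitting we find disjoint $E_0,\dots,E_n\subset E$ in $\HH$ whose conditional probabilities are all positive on a non-null $G\in\G$. The $n+1$ vectors $\E[v\one_{E_l}|\G]$ satisfy a linear relation with a $\G$-measurable unit vector of coefficients $(c_l)$. The variables $\eta\pm\delta\one_G\sum_lc_l\one_{E_l}$ contradict extremality.
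\end{proof}

On $\{\sigma\le t\}$ the $\sigma$-field $\F_t$ agrees with $\F_{\sigma\vee t}\supset\F_\sigma$. So Lemma \ref{lyap}(1) applies there to $\F_\sigma$ and $\F_t$. The next lemma describes the first time after $\sigma$ at which the observed history ceases to have conditional probability above one half.

\begin{lemma}\label{next}
For each stopping time $\sigma$ there is a stopping time $\sigma^+\ge\sigma$ with the following properties.
\begin{enumerate}
\item Each $F\in\F_t$ coincides on $\{t<\sigma^+\}$ with an event $\widehat F\in\F_\sigma$.
\item If $\F_t$ and $\F_\sigma$ agree on $E\subset\{\sigma\le t\}$, then $\sigma^+\ge t$ on $E\cap\{\PP(E|\F_\sigma)>1/2\}$.
\item If $\{\sigma^+=\sigma<\infty\}$ is non-null, the restriction of $\sigma$ to it is a burst.
\end{enumerate}
\end{lemma}

\begin{proof}
Call $E\in\F_t$ \emph{$t$-heavy} if $E\subset\{\sigma\le t\}$, if $\F_t$ and $\F_\sigma$ agree on $E$, and if $E\subset E^*:=\{\PP(E|\F_\sigma)>1/2\}$.

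Let $E_1,E_2$ be $t$-heavy, and write $E_1\cap E_2=E_1\cap G$ with $G\in\F_\sigma$. On $E_1^*\cap E_2^*$ we have $\PP(E_1\cap E_2|\F_\sigma)>0$, so this event lies in $G$. Hence $E_1\cap E_2^*\subset E_2$. A countable union of $t$-heavy events $E_n$ therefore equals $\bigcup_n(E_n\setminus\bigcup_{l<n}E_l^*)$, which is $t$-heavy. So there is a largest $t$-heavy event $G_t$.

For $E$ as in (2), the intersection of its hull with $E^*$ is $t$-heavy. Thus $E\cap E^*\subset G_t$. In particular, $G_t\cap\{\sigma\le t'\}\subset G_{t'}$ for $t'\le t$. Define the stopping time
\[
\sigma^+(\omega):=\inf\{q\in Q:q\ge\sigma(\omega),\ \omega\notin G_q\}.
\]
Then $\{\sigma\le t<\sigma^+\}\subset G_t\subset\{\sigma^+\ge t\}$. This gives (2). It also gives (1), since $F\cap\{t<\sigma\}\in\F_\sigma$.

For (3), note first that $\sigma^+=\infty$ on $\{\sigma=T\}$. It remains to show that $\sigma^+>\sigma$ on any $E\subset\{\sigma<t\}$ on which $\F_t$ and $\F_\sigma$ agree. Let $\zeta$ be the first zero of the martingale $\PP(E|\F_\cdot)$, so that $\zeta=\infty$ on $E$. For $q\le t$, the event $E_q:=\{\sigma\le q<\zeta\}$ lies in the $\F_q$-hull of $E\cap\{\sigma\le q\}$. So $\F_q$ and $\F_\sigma$ agree on $E_q$. Moreover, $\PP(\zeta>\sigma+1/n|\F_\sigma)\to1$ on $\{\zeta>\sigma\}$. Hence almost every point of $E$ lies in $E_q\cap\{\PP(E_q|\F_\sigma)>1/2\}$ for some rational $q\in(\sigma,t)$. Now apply (2).
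\end{proof}

\begin{lemma}\label{rich}
Suppose that $\FF$ has no defect.
\begin{enumerate}
\item Let $\tau=\sigma^+$, and let $B\subset\{\tau<\infty\}$ belong to $\F_\tau$. If $\F_\tau$ is diffuse over $\F_\sigma$ on $B$, it is diffuse over $\F_{\tau-}$ on $B$.
\item Let $\sigma_k^+\le\sigma_{k+1}$ for all $k$, and let $\tau:=\sup_k\sigma_k$. Then, on $\{\tau<\infty\}$, we have $\sigma_k<\tau$ and $\F_\tau$ is diffuse over each $\F_{\sigma_k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Suppose that $\F_\tau$ and $\F_{\tau-}$ agree on a non-null $E\subset B$. Taking the hull, we may assume $E\in\F_\tau$. The restriction of $\tau$ to $E$ is not a bare surprise, so it is not totally inaccessible. Hence $\tau$ equals a predictable time on a non-null $E'\subset E$. Let $(\zeta_n)$ announce that time.

On $E'$ we have $\zeta_n<\tau$, because $\tau>\sigma\ge0$. By Lemma \ref{next}(1),
\[
\zeta_n(\omega)=\inf\big\{q\in Q:\omega\in\widehat{\{\zeta_n\le q\}}\big\}\quad\text{on }E'.
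\]
So $\tau$ coincides on $E'$ with an $\F_\sigma$-measurable variable. The same lemma shows that $\F_{\tau-}$ is contained in the $\sigma$-field generated by $\F_\sigma$ and $\tau$. Thus $\F_\tau$ and $\F_\sigma$ agree on $E'$, a contradiction.

(2) The strict inequality follows from Lemma \ref{next}(3). Put $\G:=\bigvee_k\F_{\sigma_k}$. Suppose that $\F_\tau$ and $\F_{\sigma_k}$ agree on a non-null subevent of $\{\tau<\infty\}$. Then $\G$ and $\F_{\sigma_k}$ agree on its $\G$-hull $E\subset\{\tau<\infty\}$. In particular, $\tau$ equals an $\F_{\sigma_k}$-measurable variable $\hat\tau$ on $E$.

By martingale convergence, $E':=E\cap\{\PP(E|\F_{\sigma_l})>1/2\}$ is non-null for some $l\ge k$. For $F\in\F_q$ we have $F\cap\{q<\tau\}\in\G$. So $\F_q$ and $\F_{\sigma_l}$ agree on $E\cap\{\sigma_l\le q<\hat\tau\}$. Applying Lemma \ref{next}(2) for every $q\in Q$ gives $\sigma_l^+\ge\tau$ on $E'$. This contradicts $\sigma_l^+\le\sigma_{l+1}<\tau$.
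\end{proof}

\end{document}
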